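# A one-inequality convergence proof for the split self-adaptive algorithm for the multiple-sets split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian, Shi and Chen proved that their product-space iteration with split self-adaptive step size converges weakly to a solution of the multiple-sets split equality problem in real Hilbert spaces, provided that a solution exists. We give a short, self-contained proof. One elementary two-point inequality shows that the distance from the iterates to any solution does not increase. The same inequality, with the iterate in the other position, shows that weak cluster points are solutions. The proof covers all parameters with $\rho_1^k,\rho_2^k\ge\varepsilon$ and $\rho_1^k+\rho_2^k\le2-\varepsilon$ for some $\varepsilon>0$, which includes the whole original range. We also correct the component-wise formula accompanying the original theorem: as printed, it defines a different iteration, which can diverge.

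**Keywords:** multiple-sets split equality problem; split self-adaptive step size; weak convergence; subgradient inequality

## 1 Introduction

Many constrained inverse problems ask for a point of one closed convex set whose image under a bounded linear operator lies in another. This is the *split feasibility problem* of Censor and Elfving [1]. Byrne's CQ-algorithm [2] solves it with a step size determined by the operator norm, and López *et al.* [3] showed how to compute the step size from the current residual instead. Censor *et al.* [4] allowed several constraint sets, while Moudafi [5] introduced the *split equality problem* (SEP), in which two unknowns are coupled by a linear equation.

The *multiple-sets split equality problem* (MSSEP) combines these two extensions:

$$
\text{find } x\in\bigcap_{i=1}^tC_i,\quad y\in\bigcap_{i=1}^tQ_i\quad\text{such that } Ax=By. \tag{1.1}
$$

Here $H_1,H_2,H_3$ are real Hilbert spaces, the sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ are nonempty, closed and convex, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded linear operators. Families of different sizes are covered by padding the shorter one with copies of the whole space. The SEP is the case $t=1$.

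Tang, Zhu and Yu [6] used a splitting self-adaptive step size for the multiple-sets split feasibility problem. Tian, Shi and Chen [7, Theorem 3.1] proved weak convergence of an algorithm of this type for (1.1), assuming that a solution exists. Their proof handles the sets and the equation separately at each stage. It uses two estimates to obtain Fejér monotonicity and two boundedness arguments to show that the residuals vanish. It then identifies cluster points by the demiclosedness principle for the sets and by a duality argument for the equation.

Two general theories also apply to this algorithm.

- Its two correction terms are Pierra's extrapolated projection step [8] and an extrapolated Landweber step. One can therefore show that strong quasi-nonexpansiveness and demiclosedness survive extrapolation and averaging, using Cegielski [9, Theorem 8] and Cegielski *et al.* [10, Theorems 2.5 and 2.12].
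- The two terms are also subgradient projection steps in the sense of Polyak [11], taken in parallel as in Combettes [12]. This route is the closest to ours. It passes through the differentiation of distance functions, the properties of subgradient projectors and weak lower semicontinuity; see Bauschke *et al.* [13, Fact 2.1, Propositions 3.1, 4.4 and 4.10, Lemma 5.1].

In this paper one inequality, Lemma 2.1, takes the place of all these intermediate results. It is the subgradient inequality for the *unsquared* residuals with its denominator cleared, and in this form it can be checked directly. We do not claim that inequality as new, and we keep the classical use of Fejér monotonicity and Opial's uniqueness argument [14], which we write out. Our contribution is the reduction of the proof to this single estimate.

Section 2 proves the inequality and Section 3 deduces the theorem. Section 4 gives two examples, one of which shows that the component-wise formula printed in [7] needs correction. Section 5 concludes.

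## 2 Preliminaries

Let $H$ be a real Hilbert space. We take two textbook facts for granted: every bounded sequence in $H$ has a weakly convergent subsequence, and every $u\in H$ has a unique nearest point $P_Su$ in a nonempty closed convex set $S$. For $s\in S$, the function $\theta\mapsto\|u-P_Su+\theta(P_Su-s)\|^2$ on $[0,1]$ is smallest at $0$. Its derivative there is nonnegative, that is,

$$
\langle u-P_Su,\;P_Su-s\rangle\ge0. \tag{2.1}
$$

Let $S_1,\dots,S_t\subseteq H$ be nonempty closed convex sets, let $\alpha_1,\dots,\alpha_t>0$, and let $G:H\to H_3$ be bounded and linear. Write $e_i(u)=u-P_{S_i}u$, and define two residuals and two directions:

$$
\begin{aligned}
r_1(u)&=\Big(\sum_{i=1}^t\alpha_i\|e_i(u)\|^2\Big)^{1/2}, &\qquad g_1(u)&=\sum_{i=1}^t\alpha_ie_i(u),\\
r_2(u)&=\|Gu\|, & g_2(u)&=G^*Gu.
\end{aligned}
$$

With $L=\max\{\sum_i\alpha_i,\|G^*\|^2\}>0$, the Cauchy-Schwarz inequality and the definition of $\|G^*\|$ give

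$$
\|g_j(u)\|^2\le L\,r_j(u)^2,\qquad j=1,2. \tag{2.2}
$$

**Lemma 2.1** *For all $u,v\in H$ and $j=1,2$,*

$$
r_j(u)^2\le\langle g_j(u),u-v\rangle+r_j(u)\,r_j(v). \tag{2.3}
$$

*Proof* Since $P_{S_i}u-P_{S_i}v=(u-v)+e_i(v)-e_i(u)$, inequality (2.1) with $s=P_{S_i}v$ reads

$$
\|e_i(u)\|^2\le\langle e_i(u),u-v\rangle+\langle e_i(u),e_i(v)\rangle .
$$

Sum with the weights $\alpha_i$ and apply Cauchy-Schwarz to the last term. This gives the case $j=1$. For $j=2$, apply Cauchy-Schwarz to the last term of the identity $\|Gu\|^2=\langle G^*Gu,u-v\rangle+\langle Gu,Gv\rangle$. $\square$

## 3 Main results

As in [7], take $H=H_1\times H_2$, $S_i=C_i\times Q_i$ and $G(x,y)=Ax-By$. The solution set of (1.1) is then

$$
\Omega=\{w\in H: r_1(w)=r_2(w)=0\},
$$

and the algorithm [7, (3.3)] is

$$
w^{k+1}=w^k-\lambda_1^kg_1(w^k)-\lambda_2^kg_2(w^k),\qquad
\lambda_j^k=\rho_j^k\,\frac{r_j(w^k)^2}{\|g_j(w^k)\|^2}. \tag{3.1}
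$$

In components $w^k=(x^k,y^k)$, with the same two step sizes in both lines, it reads

$$
\begin{cases}
x^{k+1}=x^k+\lambda_1^k\sum_{i}\alpha_i(P_{C_i}x^k-x^k)-\lambda_2^kA^*(Ax^k-By^k),\\[3pt]
y^{k+1}=y^k+\lambda_1^k\sum_{i}\alpha_i(P_{Q_i}y^k-y^k)+\lambda_2^kB^*(Ax^k-By^k).
\end{cases} \tag{3.2}
$$

Suppose that $\Omega\ne\emptyset$ and $\rho_j^k>0$. If $g_j(w^k)=0$, then $r_j(w^k)=0$ by (2.3) with $v\in\Omega$, and the corresponding term of (3.1) is taken to be zero. The value of $\lambda_j^k$ is then irrelevant, and for the analysis we set it equal to $\rho_j^k/L$. In view of (2.2), we have in all cases

$$
\lambda_j^k\|g_j(w^k)\|^2=\rho_j^k\,r_j(w^k)^2,\qquad \lambda_j^k\ge\rho_j^k/L. \tag{3.3}
$$

**Theorem 3.1** *Suppose that $\Omega\neq\emptyset$ and that, for some $\varepsilon>0$ and all $k$,*

$$
\rho_1^k\ge\varepsilon,\qquad\rho_2^k\ge\varepsilon,\qquad\rho_1^k+\rho_2^k\le2-\varepsilon. \tag{3.4}
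$$

*Then, for every $w^0\in H$, the sequence generated by (3.1), or equivalently by (3.2), converges weakly to a point of $\Omega$.*

The hypothesis $0<\underline\rho_j\le\rho_j^k\le\bar\rho_j<1$ of [7] implies (3.4) with $\varepsilon=\min\{\underline\rho_1,\underline\rho_2,2-\bar\rho_1-\bar\rho_2\}$.

*Proof* Let $z\in\Omega$ and put $E_k=\sum_{j=1}^2\lambda_j^kr_j(w^k)^2$. Inequality (2.3) with $(u,v)=(w^k,z)$ gives

$$
\langle w^k-w^{k+1},w^k-z\rangle\ge E_k .
$$

By the triangle inequality, (3.3) and Cauchy-Schwarz,

$$
\|w^k-w^{k+1}\|^2\le\Big(\sum_{j=1}^2\sqrt{\rho_j^k\lambda_j^k}\;r_j(w^k)\Big)^2\le(\rho_1^k+\rho_2^k)E_k .
$$

Expanding $\|w^{k+1}-z\|^2$ and using (3.3) and (3.4), we obtain

$$
\|w^k-z\|^2-\|w^{k+1}-z\|^2\ge\varepsilon E_k\ge\frac{\varepsilon^2}{L}\big(r_1(w^k)^2+r_2(w^k)^2\big).
$$

Hence $\|w^k-z\|$ converges for every $z\in\Omega$, and $r_j(w^k)\to0$ for $j=1,2$.

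In particular, $\{w^k\}$ is bounded. Let $p$ be the weak limit of any weakly convergent subsequence. Along that subsequence, (2.3) with $(u,v)=(p,w^k)$ gives

$$
r_j(p)^2\le\langle g_j(p),p-w^k\rangle+r_j(p)\,r_j(w^k)\longrightarrow0,\qquad j=1,2,
$$

so $p\in\Omega$.

If $q$ is another such limit, then also $q\in\Omega$, so the sequence

$$
2\langle w^k,p-q\rangle=\|w^k-q\|^2-\|w^k-p\|^2+\|p\|^2-\|q\|^2
$$

converges. Its limit equals both $2\langle p,p-q\rangle$ and $2\langle q,p-q\rangle$, whence $p=q$. Thus every subsequence of $\{w^k\}$ has a further subsequence converging weakly to $p$, and so the whole sequence converges weakly to $p\in\Omega$. $\square$

For $t=1$ we have $\lambda_1^kg_1(w^k)=\rho_1^k(w^k-P_{S_1}w^k)$, which gives the result for the SEP.

**Corollary 3.2** *Let $t=1$, and suppose that $\Omega\ne\emptyset$ and (3.4) holds. For every $w^0\in H$, the sequence*

$$
w^{k+1}=w^k+\rho_1^k(P_{S_1}w^k-w^k)-\rho_2^k\frac{\|Gw^k\|^2}{\|G^*Gw^k\|^2}\,G^*Gw^k,
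$$

*with the last term omitted when $G^*Gw^k=0$, converges weakly to a solution of the SEP.*

**Remark 3.3** Working with the unsquared residuals is what lets one inequality serve both halves of the proof. The gradient inequality for the usual proximity function $\frac12r_j^2$ gives only $\langle g_j(w),w-z\rangle\ge\frac12r_j(w)^2$ for $z\in\Omega$. With that estimate the argument would require $\rho_1^k+\rho_2^k\le1-\varepsilon$, and would miss part of the range in [7].

## 4 Numerical examples

Both examples are computed exactly. Take $H_1=H_2=H_3=\mathbb R$, $A=B=I$, $C_i=Q_i=\{0\}$ for all $i$, any positive weights, and $w^0=(1,-1)$. Then $\Omega=\{(0,0)\}$.

**Example 4.1** At a nonzero point $w=(x,-x)$ we have $G^*Gw=2w$ and $\|Gw\|^2/\|G^*Gw\|^2=1/2$. Hence (3.1) becomes

$$
w^{k+1}=(1-\rho_1^k-\rho_2^k)\,w^k .
$$

For $\rho_1^k=\rho_2^k=1$ we get $w^k=(-1)^kw^0$. So the bound $2-\varepsilon$ in (3.4), which is the customary one for relaxed projection methods, cannot be replaced by $2$.

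**Example 4.2** Formula (3.4) of [7] is presented there as the component form of our (3.1), but it computes separate step sizes for $x$ and $y$. For instance, with $h=Ax^k-By^k$, it divides by $\|A^*h\|^2$ in the first line and by $\|B^*h\|^2$ in the second. The denominator in (3.1) is their sum, $\|G^*h\|^2$. For the present data the printed formula is

$$
x^{k+1}=(1-\rho_1^k)x^k-\rho_2^k(x^k-y^k),\qquad
y^{k+1}=(1-\rho_1^k)y^k+\rho_2^k(x^k-y^k).
$$

The choice $\rho_1^k=\rho_2^k=3/4$ is admissible in [7] and gives

$$
(x^k,y^k)=(-5/4)^k\,(1,-1).
$$

No denominator vanishes, and the sequence is unbounded. The convergence statement is therefore false for the printed component formula, and likewise for its special case [7, (3.17)]. The proof in [7] concerns only the product-space iteration, whose correct component form is (3.2).

## 5 Conclusions

For a solvable MSSEP and parameters satisfying (3.4), weak convergence of the iteration (3.1) follows from inequality (2.3), applied at the pairs (iterate, solution) and (cluster point, iterate), together with Opial's uniqueness argument. After Lemma 2.1, the sets and the linear equation are never treated separately. The proof does not invoke nonexpansiveness, the demiclosedness principle, differentiability of distance functions or any lower semicontinuity theorem.
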